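# Hindsight Learning without an Imitation Learning Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight Learning trains policies for Markov decision processes with exogenous inputs by scoring each action with a planner that sees the future of a historical trace. Sinclair et al. (2023) bound the regret of the learned policy by a sampling error, the hindsight bias, and a vanishing optimization error. Their proof appeals to the reduction from imitation learning to online learning. We give a short proof that needs no such reduction: over a finite policy class, a no-regret learner must eventually play an *exactly* greedy policy. One telescoping sum and Hoeffding's inequality then give the bound, and the optimization error disappears after finitely many epochs. A two-step example shows that the usual reduction does not apply to hindsight labels, and that the guarantee cannot hold for an arbitrarily prescribed tie-breaking rule.

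## 1 Introduction

An operator who assigns jobs to servers, or seats to passengers, usually knows how the system responds to a request but not which requests will come. Given a log of past requests, the operator can compute what each decision would have been worth had the future been known. Hindsight Learning (HL), due to Sinclair et al. (2023), uses these values as training labels. Its target is the *Bayes selector*, the policy that takes the action with the best average label.

The main guarantee for HL is Theorem 3 of that paper. Take horizon $T$, a dataset of $N$ traces, and a policy class $\Pi$ containing the empirical Bayes selector. If training has no regret, then with probability $1-\delta$ the best trained policy has regret at most

$$
2T\sqrt{\frac{2\log(2|\Pi|/\delta)}{N}}+\text{(cumulative empirical hindsight bias)}+o(1). \tag{1}
$$

The original proof combines four tools: a value decomposition proved by backward induction, the performance difference lemma, uniform convergence, and a cited reduction from online imitation learning. The last of these is meant to convert a small training loss into a small loss of return. It is the delicate step, because hindsight labels are not the action values of the policy being imitated (§4).

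Our observation is that no such conversion is needed. The bound (1) has content only when $\Pi$ is finite. The excess loss of a policy on its own trajectories is nonnegative and then takes finitely many values. If its average over the epochs tends to zero, it equals zero in some epoch. In that epoch the learner acts as a Bayes selector, so there is no imitation error to propagate.

The resulting proof is given in full in Appendix A. Beyond the Bellman equations, its only outside ingredient is Hoeffding's inequality. It yields (1) with $T$ in place of $2T$, and it does not require the optimal policy to lie in $\Pi$.

## 2 Related Work

**Hindsight optimization.** Acting greedily on averaged hindsight values was studied by Chong et al. (2000), Mercier and Van Hentenryck (2007), and Vera and Banerjee (2021). The model, the algorithm, the hindsight bias and both guarantees in §6 are taken from Sinclair et al. (2023). Our telescoping sum is the calculation behind the performance difference lemma (Kakade and Langford, 2002), which they invoke. Our concentration step is a one-sided version of theirs. Later work on this model, such as Liang et al. (2026), analyzes other algorithms. We know of no other proof of (1).

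**Online imitation learning.** Bounding the average on-policy loss by the online regret goes back to Ross et al. (2011), and we use that idea. Existing reductions go on to bound the loss of return by a multiple of the training loss (Ross and Bagnell, 2014; Yan et al., 2021). Choudhury et al. (2018) study this approach for clairvoyant experts. It is this second step that we remove.

Two results are close in spirit to our replacement for it. Cheng et al. (2020) relate sublinear dynamic regret to the solution of equilibrium problems. Lavington et al. (2022) use exact agreement with a realizable expert to show that follow-the-leader has constant regret. Our argument uses finiteness of the class and applies to any no-regret learner.

## 3 Problem Setting and Definitions

### 3.1 MDPs with Exogenous Inputs

An Exo-MDP has a horizon $T$, a finite action set $\mathcal A$, an initial state $s_1$, and a distribution $\mathcal P$ over traces $\xi=(\xi_1,\dots,\xi_T)$. The inputs may be arbitrarily correlated across time.

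Actions do not influence the trace, so we draw all of it before play begins. At time $t$, a policy $\pi$ sees the state $S_t=(x_t,\xi_{<t})$ and draws $A_t\sim\pi_t(\cdot\mid S_t)$. It earns $R_t=r(S_t,A_t,\xi_t)\in[0,1]$, and the system moves to $x_{t+1}=f(S_t,A_t,\xi_t)$. The maps $f$ and $r$ are known. We write $\mathbb E^\pi$ for expectation over this process.

The pair $(S_t,A_t)$ depends only on $\xi_{<t}$ and independent randomness. Hence, under every policy, the law of $\xi_{\ge t}$ given $(S_t,A_t)$ is $\mathcal P(\cdot\mid\xi_{<t})$.

### 3.2 Values and Data

Let $V^\pi(\xi)=\mathbb E^\pi[\sum_t R_t\mid\xi]\in[0,T]$ be the return on a fixed trace, and let $V^\pi=\mathbb E[V^\pi(\xi)]$. The optimal values satisfy $V^\star_{T+1}=0$ and

$$
Q^\star_t(s,a)=\mathbb E\big[R_t+V^\star_{t+1}(S_{t+1})\mid S_t=s,A_t=a\big],\qquad V^\star_t(s)=\max_aQ^\star_t(s,a). \tag{2}
$$

Fix a deterministic policy $\pi^\star$ attaining these maxima. Put $V^\star=V_1^\star(s_1)$ and $\mathrm{Regret}(\pi)=V^\star-V^\pi$. A policy written in place of an action denotes an average, as in $Q^\star_t(s,\pi)=\sum_a\pi_t(a\mid s)Q^\star_t(s,a)$.

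The dataset $\mathcal D$ consists of independent traces $\xi^1,\dots,\xi^N\sim\mathcal P$. The *empirical Exo-MDP* draws its trace uniformly from $\mathcal D$, and it has finitely many reachable states. A bar marks its quantities. For instance, $\overline V^\pi=\frac1N\sum_nV^\pi(\xi^n)$.

### 3.3 Hindsight Planner

The label $Q^\dagger_t(s,a,\xi_{\ge t})$ is the largest total reward from time $t$ onward over action sequences that begin with $a$ in state $s$, when the remaining inputs are $\xi_{\ge t}$. Its mean under $\mathcal P(\cdot\mid\xi_{<t})$ is $Q^\dagger_t(s,a)$.

A *Bayes selector* is a policy $\pi^\dagger$ that, in every state, plays only maximizers of $Q^\dagger_t(s,\cdot)$. Without ties it is unique and deterministic. With ties it may randomize.

## 4 Hindsight Labels Are Not Policy Values: An Example

Let $T=2$ and $\mathcal A=\{0,1\}$. Let $\xi_1$ be constant and $\xi_2$ a fair bit. For a parameter $\eta\in[0,1]$, set

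$$
x_2=A_1,\qquad R_1=\eta(1-A_1),\qquad R_2=\mathbf 1[A_2=x_2\xi_2].
$$

Starting with action $0$ secures the optimal return $1+\eta$. Starting with action $1$ commits the agent to guessing the bit. Let $\Pi$ consist of the four policies $\pi^{ij}$ that play $A_1=i$ and $A_2=jx_2$. Let $m$ be a most frequent value of $\xi_2$ in $\mathcal D$, and let $p$ be its frequency.

The planner always guesses correctly, so the labels of the two first actions are $1+\eta$ and $1$. The policy $\pi^{0m}$ is therefore both a Bayes selector and an optimal policy of the empirical Exo-MDP.

Now consider $\pi^{1m}$. Measured by the labels, it loses $\eta$ at time 1 and nothing at time 2. Its empirical return, however, falls short by $1+\eta-p$, which approaches $\frac12+\eta$ as $N$ grows. Since $\eta$ can be arbitrarily small, no constant depending only on $T$ converts label loss into loss of return.

## 5 Hindsight Learning

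Fix a policy class $\Pi$ before seeing the data. In epoch $k=1,\dots,K$, HL runs its current policy $\pi_k\in\Pi$ on a trace drawn from $\mathcal D$. It labels the visited states using that same trace and then updates the policy. The objective to be maximized in epoch $k$, called Hindsight MAC by Sinclair et al., is

$$
\ell_k(\pi)=\overline{\mathbb E}^{\pi_k}\sum_{t=1}^TQ^\dagger_t(S_t,\pi,\xi_{\ge t})=\overline{\mathbb E}^{\pi_k}\sum_{t=1}^T\overline Q^\dagger_t(S_t,\pi). \tag{3}
$$

The second equality follows by conditioning on $S_t$. The average online regret is

$$
\varepsilon_K=\max_{\pi\in\Pi}\frac1K\sum_{k=1}^K\big(\ell_k(\pi)-\ell_k(\pi_k)\big).
$$

We say HL has *no regret* if $\Pr(\varepsilon_K>c)\to0$ as $K\to\infty$ for every $c>0$. This includes convergence to zero almost surely or in mean. Appendix B covers regret measured on the sampled trajectories.

The output $\hat\pi$ is the best of $\pi_1,\dots,\pi_K$. It may be chosen by either empirical or true return.

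## 6 Theoretical Guarantees

**Definition 1.** The *hindsight bias* of a Bayes selector $\pi^\dagger$ is

$$
\Delta^\dagger_t(s)=Q^\dagger_t(s,\pi^\dagger)-Q^\star_t(s,\pi^\dagger)+Q^\star_t(s,\pi^\star)-Q^\dagger_t(s,\pi^\star).
$$

Its cumulative bias is $B(\pi^\dagger)=\sum_{t=1}^T\mathbb E^{\pi^\dagger}[\Delta^\dagger_t(S_t)]$.

The first guarantee is Theorem 2 of Sinclair et al. We prove it too, so that nothing from their paper is assumed.

**Theorem 1.** *Every Bayes selector satisfies $\mathrm{Regret}(\pi^\dagger)\le B(\pi^\dagger)$. If $\pi^\dagger$ is deterministic and $\Delta^\dagger_t(s)\le\Delta$ for all $t$ and $s$, then*

$$
\mathrm{Regret}(\pi^\dagger)\le\Delta\sum_{t=1}^T{\Pr}^{\pi^\dagger}\big(\pi^\dagger_t(S_t)\ne\pi^\star_t(S_t)\big).
$$

The second is the main theorem.

**Theorem 2.** *Suppose that $\Pi$ is finite and contains a Bayes selector of the empirical Exo-MDP, and that HL has no regret. For every $\delta\in(0,1)$ there is a $K_0$ such that, for each $K\ge K_0$, with probability at least $1-\delta$,*

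$$
\mathrm{Regret}(\hat\pi)\le T\sqrt{\frac{2\log(2|\Pi|/\delta)}{N}}+\overline B(\overline\pi^\dagger).
$$

*Here $\overline\pi^\dagger$ is the empirical Bayes selector. If there are ties, the bound holds for a selector that resolves them as one of the iterates does.*

This implies (1). Regret is at most $T$, and $\overline B\ge0$ by Theorem 1, so the $o(1)$ term can be taken to be $T\cdot\mathbf 1[K<K_0]$. For infinite $\Pi$, the bound (1) is vacuous. The factor $T$ also matches the sharper restatement of (1) in the appendix of Sinclair et al.

**The sentence about ties cannot be dropped.** The original statement treats the maximizer as unique and gives no tie-breaking rule. With an arbitrarily prescribed rule it is false. Take $\eta=0$ in §4 and prescribe $\overline\pi^\dagger=\overline\pi^\star=\pi^{0m}$, so that the bias is zero. A learner that always plays $\pi^{1m}$ has $\varepsilon_K=0$, yet its output has regret $\frac12$. This contradicts (1) once $N>128\log(8/\delta)$.

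**The threshold must depend on the instance.** Take $\eta>0$ in §4. A learner may play $\pi^{1m}$ for $\lfloor1/\eta\rfloor$ epochs and $\pi^{0m}$ afterwards, while keeping $\varepsilon_K\le1/K$ for all $K$. So neither $K_0$ nor the $o(1)$ term in (1) can be controlled by the online regret rate alone.

## 7 Conclusion

The guarantee for Hindsight Learning does not need a comparison between the returns of an approximate imitator and its expert. The finiteness of $\Pi$, already required for the union bound, forces a no-regret learner to act as an exact Bayes selector in some epoch. An extension to infinite classes would have to handle nearly tied actions, as §4 shows.

## Appendix A: Proofs of Main Results

We use the following inequality of Hoeffding (1963). If $Z_1,\dots,Z_N$ are i.i.d. in $[-T,T]$ and $u>0$, then

$$
\Pr\Big(\mathbb EZ_1>\tfrac1N\textstyle\sum_nZ_n+u\Big)\le e^{-Nu^2/(2T^2)}.
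$$

**Proof of Theorem 1.** Since $Q^\dagger_t(s,\pi^\dagger)\ge Q^\dagger_t(s,\pi^\star)$, we have $\Delta^\dagger_t(s)\ge V^\star_t(s)-Q^\star_t(s,\pi^\dagger)$. By (2),

$$
B(\pi^\dagger)\ge\mathbb E^{\pi^\dagger}\sum_{t=1}^T\big[V^\star_t(S_t)-V^\star_{t+1}(S_{t+1})-R_t\big]=V^\star-V^{\pi^\dagger}.
$$

The second claim follows because $\Delta^\dagger_t(s)=0$ wherever $\pi^\dagger$ and $\pi^\star$ agree. ∎

**Proof of Theorem 2.**

*Step 1: some iterate acts as a Bayes selector.* Define

$$
L(\pi)=\overline{\mathbb E}^{\pi}\sum_{t=1}^T\Big[\max_a\overline Q^\dagger_t(S_t,a)-\overline Q^\dagger_t(S_t,\pi)\Big]\ge0.
$$

If $\sigma\in\Pi$ is an empirical Bayes selector, then (3) gives $L(\pi_k)=\ell_k(\sigma)-\ell_k(\pi_k)$. Hence $\min_{k\le K}L(\pi_k)\le\varepsilon_K$.

Let $\gamma=\gamma(\mathcal D)>0$ be the least positive value of $L$ on the finite set $\Pi$, or $1$ if there is none. Choose a constant $c>0$ with $\Pr(\gamma\le c)\le\delta/4$. Then choose $K_0$ with $\Pr(\varepsilon_K>c)\le\delta/4$ for all $K\ge K_0$. For such $K$, with probability at least $1-\delta/2$ we have $\varepsilon_K<\gamma$, and so $L(\pi_k)=0$ for some $k\le K$.

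This $\pi_k$ plays only maximizers of $\overline Q^\dagger_t$ in every state it reaches in the empirical Exo-MDP. Making it greedy in the remaining states gives a Bayes selector $\overline\pi^\dagger$ with $\overline V^{\overline\pi^\dagger}=\overline V^{\pi_k}$.

*Step 2: pass to the true distribution.* Put $u=T\sqrt{2\log(2|\Pi|/\delta)/N}$. For fixed $\pi\in\Pi$, the variables $V^{\pi^\star}(\xi^n)-V^\pi(\xi^n)$ are i.i.d. in $[-T,T]$ with mean $\mathrm{Regret}(\pi)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every $\pi\in\Pi$ satisfies

$$
\mathrm{Regret}(\pi)\le u+\overline V^{\pi^\star}-\overline V^\pi.
$$

Theorem 1, applied to the empirical Exo-MDP, gives $\overline V^{\pi^\star}\le\overline V^\star\le\overline V^{\overline\pi^\dagger}+\overline B(\overline\pi^\dagger)$. Therefore

$$
\mathrm{Regret}(\pi)\le u+\overline B(\overline\pi^\dagger)+\big(\overline V^{\overline\pi^\dagger}-\overline V^\pi\big). \tag{4}
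$$

The events of the two steps hold together with probability at least $1-\delta$. The last term of (4) is then zero for $\pi_k$, and at most zero for the iterate with the best empirical return. The iterate with the best true return has regret at most that of $\pi_k$. The bound follows in both cases. ∎

## Appendix B: Other Readings of the Hypotheses

Sinclair et al. do not define "no regret" formally. Theorem 2 uses the standard meaning, and the same proof covers two others.

**Regret on sampled trajectories.** Let $\hat\ell_k(\pi)=\sum_tQ^\dagger_t(S_t,\pi,\xi_{\ge t})\in[0,T^2]$ be evaluated on the trajectory drawn in epoch $k$. Suppose the no-regret hypothesis is placed on the corresponding average regret $\hat\varepsilon_K$.

Fix $\sigma$ as a function of $\mathcal D$, and put $Y_k=\hat\ell_k(\sigma)-\hat\ell_k(\pi_k)$. Given $\mathcal D$, $\pi_k$ and the earlier epochs, $Y_k$ has mean $L(\pi_k)$ and variance at most $T^4$. Thus

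$$
M_K=\frac1K\sum_{k=1}^K\big(L(\pi_k)-Y_k\big)
$$

is an average of martingale differences, and $\mathbb E M_K^2\le T^4/K$. Since $\min_kL(\pi_k)\le\hat\varepsilon_K+M_K$, Step 1 applies with $\hat\varepsilon_K+M_K$ in place of $\varepsilon_K$.

**Regret in returns.** Suppose the hypothesis is taken to mean $\overline V^{\hat\pi}\ge\overline V^{\overline\pi^\dagger}-o(1)$ for a prescribed selector. Then Step 1 is unnecessary. Inequality (4) holds for all empirical Bayes selectors simultaneously, so it gives (1) under any tie-breaking rule.
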